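# RESAMPLED NOISE CAN REPLACE THE WEDGE: SELF-CORRECTING GEOMETRY WITH EXACT TRUST REGION STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for quadratic interpolation methods protect the interpolation set by geometry steps, a criticality step or a wedge constraint. We show that random evaluation errors can replace these devices in every dimension $n\ge2$. The errors must be independent, centered and bounded by $\sigma$, with densities and with variances of order $\sigma^2$. Every new point of our method solves the ordinary trust region subproblem exactly. The radius has a lower bound adapted to $\sigma$, and at that radius the interpolation values are measured again. For an objective that is bounded below and has a Lipschitz gradient, the method almost surely reaches a gradient of order $\sigma^{1/2}$, in an expected number $O(\sigma^{-1})$ of iterations. The constants are polynomial in $n$. They do not depend on the conditioning of the initial set, and no bound on the model Hessians is assumed. A Lipschitz Hessian gives a second-order result as well. By contrast, with exact values every method of this type fails on one smooth strongly convex example.

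## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}f(x),\qquad n\ge 2,\tag{1}$$
when only values of $f$ can be observed, possibly with errors. Since Winfield [15], a standard approach has been to interpolate these values by a quadratic and to minimize it in a trust region; see Powell [12] and Conn, Scheinberg and Vicente [7].

The minimizers of successive models need not form a good interpolation set, and most methods therefore evaluate additional points chosen for their geometry. Marazzi and Nocedal [11] instead keep the step out of a wedge around the degenerate positions. Fasano, Morales and Nocedal [8] reported good numerical results with no geometry control. Scheinberg and Toint [13] showed that such methods can fail. They also discovered the self-correcting mechanism, which confines geometry steps to a criticality test.

Zhang, Sun, de Sampaio and Yuan [16] combined that mechanism with the wedge and introduced a switch value for the radius. Their convergence analysis retains the criticality test and assumes bounded model Hessians. Complexity bounds for methods with geometry steps were obtained recently in [4, 5].

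In these works, errors in the values are absent or are an obstacle. The stochastic analyses [3, 6, 14] assume or enforce sufficiently accurate models. One algorithm tested in [6] changes its set minimally and recomputes all values at each iteration, but the theory there does not show that such sets remain adequate.

We ask whether the self-correcting process of [16] works with neither the wedge nor the criticality test. The answer depends on the presence of noise.

* With exact values, no method that takes only exact steps converges in general (Proposition 2.4). This is a simple extension of the negative observation in [13].
* With the random errors described in the abstract, the process reaches approximate stationarity in polynomial expected time. For this the values are measured again at the switch radius, which must be small enough for the noise to dominate the Taylor remainder (Theorem 3.7 and Corollary 3.8).
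* If exact values are available, the errors can be simulated. The method then evaluates $f$ once per iteration (Corollary 3.9).

To our knowledge, this is the first global convergence theorem for fully determined quadratic interpolation in which every new point is an exact trust region solution and no accuracy of the models is assumed.

The proof uses the observation that a randomly perturbed model underestimates the objective at a given point with fixed probability. This idea comes from the analysis of linear Thompson sampling [1, 2] and perturbed-history exploration [10]. Counting exchanges by the growth of a determinant is also classical [7, 13]. The additional difficulty here is that replacing distant points can make the determinant arbitrarily small. We show that exact steps then satisfy a wedge inequality with fixed probability, and that such steps repair the set in a time independent of its conditioning.

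Section 2 describes the method, and Section 3 proves its convergence. Section 4 treats a variant without the self-correcting exchange and a variant for very weak noise. Section 5 states what remains open.

## 2. A Trust Region Method with Self-Correcting Geometry and No Wedge

### 2.1. Interpolation models

Let $q=\frac12(n+1)(n+2)\ge6$, and let $\phi(x)\in\mathbb R^q$ list the monomials of degree at most two. A quadratic means any polynomial of degree at most two. Norms without a subscript are Euclidean, and $B(x,\Delta)$ is a closed ball.

**Definition 2.1.** For $Y=\{y^0,\dots,y^{q-1}\}$, put $D(Y)=|\det(\phi(y^0),\dots,\phi(y^{q-1}))|$. The set is *poised* if $D(Y)>0$. Its *Lagrange polynomials* are then the quadratics $\ell_j$ with $\ell_j(y^i)=\delta_{ij}$.

Write $\ell(x)=(\ell_0(x),\dots,\ell_{q-1}(x))$. Interpolation reproduces quadratics, so
$$\phi(x)=\sum_j\ell_j(x)\phi(y^j),\qquad \sum_j\ell_j(x)=1.\tag{2}$$
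Replacing $y^j$ by $x$ therefore multiplies $D(Y)$ by $|\ell_j(x)|$. The second identity gives
$$\|\ell(x)\|_1\le1+2(q-1)\max_{j\ge1}|\ell_j(x)|.\tag{3}$$

The next lemma is Chebyshev's inequality for degree two, applied on lines through the center of a ball.

**Lemma 2.2.** If a quadratic is bounded in absolute value by $1$ on $B(c,r)$, then it is bounded by $2t^2-1$ on $B(c,tr)$ for every $t\ge1$.

### 2.2. The self-correcting geometry process

A *measurement* at $y$ returns $f(y)+\xi$, where $\xi$ is an error. The latest measurement at $y$ is denoted by $F(y)$. The current iterate always belongs to the interpolation set and is labeled $y^0$.

**Algorithm 2.1. Update of the iterate and the set.**

**Step 0. Input.** The iterate $x_k$, a poised set $Y_k$, a radius $\Delta_k$ and a trial point $x_k^+$ are given, together with constants $\tau>0$, $\beta\ge1$ and $\Lambda>1$. Execute the first applicable step below. In Steps 2–4, set $x_{k+1}=x_k$.

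**Step 1. Successful iteration.** If $F(x_k^+)\le F(x_k)-\tau$, set $x_{k+1}=x_k^+$. Let $x_k^+$ replace any $y^j$ with $\ell_j(x_k^+)\ne0$, for example the farthest such point.

**Step 2. A distant point.** If $Y_k\not\subset B(x_k,\beta\Delta_k)$, take a point $y^j$ farthest from $x_k$. Replace it by $x_k^+$ if $\ell_j(x_k^+)\ne0$, and otherwise keep the set.

**Step 3. Self-correction.** If $\max_{j\ge1}|\ell_j(x_k^+)|>\Lambda$, let $x_k^+$ replace a point that attains this maximum.

**Step 4. No exchange.** Keep the set.

These are the exchange criteria of [16], with its two cases involving distant points merged. A fixed decrease $\tau$ replaces the ratio test because the values are noisy. The Lagrange polynomials are evaluated at the trial point and are never maximized.

### 2.3. The algorithm

Let $m_k=\sum_jF(y^j)\ell_j$. The subproblem is
$$\min\{m_k(x):\|x-x_k\|\le\Delta_k\}.\tag{4}$$

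**Algorithm 2.2. The exact-step method with self-correcting geometry.**

**Step 0. Initialization.** Choose a poised set $Y_0\ni x_0$ and measure $f$ on it. Choose a switch value $\Delta_c>0$, a radius $\Delta_0\ge\Delta_c$, and $0<\beta_2<1<\beta_1$. Set $k=0$.

**Step 1. Resampling.** If $\Delta_k=\Delta_c$, measure $f$ again at all points of $Y_k$.

**Step 2. Trial point.** Compute a global solution $x_k^+$ of (4), and measure $f$ there.

**Step 3. Update.** Apply Algorithm 2.1. Set $\Delta_{k+1}=\beta_1\Delta_k$ after a success, and $\Delta_{k+1}=\max\{\beta_2\Delta_k,\Delta_c\}$ otherwise. Increase $k$ and return to Step 1.

All sets remain poised, and an iteration uses at most $q+1$ measurements. The algorithm belongs to the following class.

**Definition 2.3.** An *exact-step method* forms each model by interpolating measurements on a poised set of points already visited. Its trust region center is $x_0$ or an earlier trial point. After initialization, each new point is a global solution of (4). The choices of sets, centers and radii are otherwise arbitrary and may be random.

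**Proposition 2.4.** There are $\theta>0$ and $f\in C^\infty(\mathbb R^n)$, with $\frac12I\preceq\nabla^2f\preceq2I$, that have the following property. Suppose that the measurements are exact, that $e_n^Tx_0=0$, and that the other initial points lie outside $B(0,1)$. Then every exact-step method has $\|\nabla f\|\ge\theta$ at all its iterates and trial points.

*Proof.* Take a smooth function $\psi$ that is supported in $B(0,1)$ and equals $1$ on $B(0,\frac12)$. Put
$$f(x)=\tfrac12\|x\|^2+\theta\,\psi(x)\,e_n^Tx,$$
where $\theta\le\frac12$ is small enough for the Hessian bounds to hold. This function equals $\frac12\|x\|^2$ at the initial points and on the hyperplane $e_n^Tx=0$.

By induction, every model is $\frac12\|x\|^2$ and every trial point lies in that hyperplane. There $\nabla f(x)=x+\theta\psi(x)e_n$, whose norm is at least $\theta$. ∎

## 3. Global Convergence

**Assumptions.**

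**A1.** The function $f$ is continuous and $f\ge f_{\rm low}$.

**A2.** Every error satisfies $|\xi|\le\sigma$, where $\sigma>0$. When a whole set is measured, its $q$ errors are independent conditionally on the past. Each has a conditional density, mean zero, and variance at least $\sigma^2/\kappa^2$, where $\kappa\ge\sqrt3$.

**A3.** There is $L_0\ge0$ such that, for each $x$, some quadratic $T$ satisfies $\nabla^2T\preceq L_0I$ and
$$|f-T|\le\frac{\sigma}{8\kappa^2\sqrt q}\quad\text{on }B(x,\beta\Delta_c).$$

Independent uniform errors on $[-\sigma,\sigma]$ satisfy A2 with $\kappa=\sqrt3$. For smooth $f$, A3 is an upper bound on $\Delta_c$, made explicit in Corollary 3.8. It places no condition on the models.

We measure stationarity by
$$\chi(x)=f(x)-\min_{B(x,\Delta_c)}f .$$
Throughout this section $\tau=q\Lambda\sigma$, so that $\tau\ge6\sigma$. We also put
$$a=\frac{\sigma}{8\kappa^2},\quad p=\frac1{16\kappa^2},\quad c_\beta=98\beta^2,\quad \Gamma=64\kappa^2c_\beta q,\quad V=\tfrac12L_0\Delta_c^2 .$$
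The letter $C$ denotes constants that depend only on $\kappa,\beta,\beta_1,\beta_2$ and $\Lambda$. Probabilities concerning one iteration are conditional on the history before its resampling.

**Lemma 3.1.** Under A2, the errors on a newly measured set satisfy
$$\mathbb P\Big(\sum_jw_j\xi_j\le-2a\|w\|\Big)\ge p$$
for every $w\in\mathbb R^q$ fixed before the measurement.

*Proof.* Assume $w\ne0$. Put $Z=\sum_j w_j\xi_j$ and $v=\mathbb EZ^2\ge\sigma^2\|w\|^2/\kappa^2$. We have $\mathbb E\xi_j^4\le\kappa^2(\mathbb E\xi_j^2)^2$ and $\kappa^2\ge3$, so independence gives $\mathbb EZ^4\le\kappa^2v^2$.

Hölder's inequality $v\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ now yields $\mathbb E|Z|\ge\sqrt v/\kappa$. Since $Z$ is centered, its negative part satisfies $\mathbb EZ^-\ge\sqrt v/(2\kappa)\ge4a\|w\|$. By the Paley–Zygmund inequality,
$$\mathbb P\big(Z^-\ge\tfrac12\mathbb EZ^-\big)\ge\frac{(\mathbb EZ^-)^2}{4v}\ge p.\qquad∎$$

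The next lemma shows that distant points can be removed.

**Lemma 3.2.** Suppose that A2 holds and that $Y_k$ has just been measured. For any fixed radius, almost surely every solution $x^+$ of (4) satisfies $\ell_j(x^+)\ne0$ for all $j\ge1$.

*Proof.* Normalize the trust region to the unit ball, with boundary $\mathbb S$. Fix $j\ge1$ and let $N=\{\ell_j=0\}$, which has dimension at most $n-1$.

A quadratic that vanishes on $\mathbb S$ is a multiple of $\|x\|^2-1$. Since $\ell_j(0)=0$ and $\ell_j\not\equiv0$, the polynomial $\ell_j$ does not vanish identically on $\mathbb S$. The sphere is connected because $n\ge2$, so $\dim(N\cap\mathbb S)\le n-2$.

Let $g$ and $H$ be the gradient and Hessian of the model at $0$. If a solution lies in $N$, the first-order conditions put $g$ in
$$\{-Hs:s\in N\}\cup\{-(H+\nu I)s:s\in N\cap\mathbb S,\ \nu\ge0\}.$$
For each $H$, this is a semialgebraic set of dimension at most $n-1$, and hence a null set. The coefficients of the model have a joint density, being an invertible affine image of the errors. Fubini's theorem completes the proof. ∎

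Call an iteration *local* if $\Delta_k=\Delta_c$ and $Y_k\subset B(x_k,\beta\Delta_c)$. For such an iteration we drop the index $k$ and use coordinates in which $x_k=0$ and $\Delta_c=1$. Write $B=B(0,1)$ and $B_\beta=B(0,\beta)$. With $T$ from A3, put
$$d=m-T,\qquad G=\|\nabla T(0)\|,\qquad \mu=\max_{j\ge1}|\ell_j(x^+)|,\qquad \lambda=\max_{j\ge0}\max_{B_\beta}|\ell_j| .$$
Then $d=\sum_j(r_j+\xi_j)\ell_j$, where $r_j=f(y^j)-T(y^j)$ and $|r_j|\le a/\sqrt q\le\sigma/2$. Together with (3), this gives
$$|d|\le2\sigma\ \text{ on }Y,\qquad |d|\le2q\sigma\lambda\ \text{ on }B,\qquad |d(x^+)|\le4q\sigma\max\{1,\mu\}.\tag{5}$$

**Lemma 3.3.** Suppose that A1–A3 hold. At a local iteration, fix $z\in B$ before resampling. With probability at least $p$, either the iteration is successful or
$$-d(x^+)\ge T(0)-T(z)-\tfrac32\tau+a\|\ell(z)\|.\tag{6}$$
For a suitable choice of $z$, inequality (6) implies
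$$-d(x^+)\ge\tfrac12G-V-\tfrac32\tau+a\lambda/c_\beta.\tag{7}$$

*Proof.* By the Cauchy–Schwarz inequality, $|\sum_jr_j\ell_j(z)|\le a\|\ell(z)\|$. Lemma 3.1 therefore gives $d(z)\le-a\|\ell(z)\|$ with probability at least $p$.

If the iteration is unsuccessful, then $f(x^+)>f(0)-\tau-2\sigma$, and so
$$T(x^+)\ge T(0)-\tau-3\sigma\ge T(0)-\tfrac32\tau.$$
The exactness of the step gives $-d(x^+)\ge T(x^+)-T(z)-d(z)$. These inequalities prove (6).

For (7), take a unit vector $u$ with $\nabla T(0)=-Gu$, and let $B'=B(\frac34u,\frac14)\subset B$. On $B'$ we have $T(0)-T(z)\ge\frac12G-V$. Enlarging $B'$ about its center by the factor $7\beta$ gives a ball that contains $B_\beta$. By Lemma 2.2, some $z\in B'$ has $\|\ell(z)\|\ge\lambda/c_\beta$. ∎

We can now state the self-correcting property. Its second part is a wedge inequality, although (4) contains no wedge.

**Lemma 3.4.** Suppose that A1–A3 hold, and consider a local iteration.

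(i) If $\chi(x_k)>6\tau$, then with probability at least $p$ the iteration is successful or $\mu>\Lambda$.

(ii) If $\lambda\ge\lambda_*:=2c_\beta(V+6\tau)/a$, then with probability at least $p$ the iteration is successful or
$$\mu>\Lambda\quad\text{and}\quad\mu\ge\lambda/\Gamma.\tag{8}$$

*Proof.* For (i), let $z$ minimize $f$ on $B$. Then $T(0)-T(z)>6\tau-\sigma\ge\frac{11}2\tau$. Inequality (6) gives $-d(x^+)>4\tau=4q\sigma\Lambda$, and (5) gives $\mu>\Lambda$.

For (ii), inequality (7) gives $-d(x^+)\ge a\lambda/(2c_\beta)\ge6\tau$. Again (5) implies $\mu>\Lambda$, and then also $\mu\ge a\lambda/(8c_\beta q\sigma)=\lambda/\Gamma$. ∎

The usual determinant argument does not yet bound the number of iterations, since $D(Y)$ has no positive lower bound. We therefore measure the quality of the subsets of $Y$. For a poised set $Y\subset B_\beta$ and $0\le r\le q$, define
$$U_r(Y)=\max\{D(S\cup Z):\ S\subset Y,\ |S|=r,\ Z\in (B_\beta)^{q-r}\},$$
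where a list with a repeated point has determinant zero. All these numbers are positive. The value $U_0$ does not depend on $Y$, and $U_q(Y)=D(Y)$.

Put $\Phi(Y)=\log(U_0/D(Y))$. By (2), $D(Z)/D(Y)=|\det(\ell_j(z_i))|$ for every list $Z$ of $q$ points. Hadamard's inequality gives
$$0\le\Phi(Y)\le q\log(\sqrt q\,\lambda).\tag{9}$$

**Lemma 3.5.** Let $Y\subset B_\beta$ be poised. Let $Y'$ arise by replacing $y^j$ by $x\in B_\beta$, and suppose that $\omega=|\ell_j(x)|$ satisfies $1+\|\ell(x)\|_1\le4q\omega$. Then, for $0\le r<q$,
$$U_r(Y')\ge\frac{U_r(Y)}{4q},\qquad U_{r+1}(Y')\ge\frac{\omega}{8q^2\lambda}\,U_r(Y).\tag{10}$$

*Proof.* By (2),
$$\phi(y^j)=\frac1{\ell_j(x)}\Big(\phi(x)-\sum_{i\ne j}\ell_i(x)\phi(y^i)\Big).\tag{11}$$
The absolute values of the coefficients in (11) sum to at most $4q$. Take $S,Z$ attaining $U=U_r(Y)$. If $y^j\in S$, substitute (11) into the determinant. This proves the first inequality, which is immediate when $y^j\notin S$.

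Separating the term with $\phi(x)$ from the others shows that one of the following cases occurs. The first includes the possibility $y^j\notin S$.

*Case 1: some $S'\subset Y\setminus\{y^j\}$ of size $r$ has $D(S'\cup Z)\ge U/(8q)$.* Let $\tilde\ell_z$, for $z\in Z$, be the corresponding Lagrange polynomials of $S'\cup Z$. Since $\ell_j$ vanishes on $S'$,
$$\ell_j(x)=\sum_{z\in Z}\ell_j(z)\tilde\ell_z(x).$$
Hence $|\tilde\ell_z(x)|\ge\omega/(q\lambda)$ for some $z$. Replacing this $z$ by $x$ gives a set with $r+1$ points from $Y'$ and determinant at least $\omega U/(8q^2\lambda)$.

*Case 2: some $S'\subset Y'$ of size $r$ has $D(S'\cup Z)\ge\omega U/2$.* Take any $z\in Z$. By (2) and (11), $\phi(z)$ is a combination of the vectors $\phi(y)$, $y\in Y'$. The absolute values of its coefficients sum to at most $q\lambda+4q\lambda$. Replacing $z$ by a suitable point of $Y'$ therefore leaves a determinant of at least $\omega U/(10q\lambda)$. That point is not in $S'$, because the determinant is nonzero. Since $10q\le8q^2$, the second inequality follows. ∎

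An exchange satisfying (8) thus increases by one the size of a well-placed subset, at a cost that does not depend on $\lambda$.

**Lemma 3.6.** Suppose that A1–A3 hold, $\Delta_k=\Delta_c$ and $\chi(x_k)>6\tau$. Whatever the poised set $Y_k$ is, the expected number of iterations up to the next success is at most $Cq\log(q+V/\sigma)$.

*Proof.* The center and radius stay fixed until a success. By Lemma 3.2, almost surely all distant points are removed within $q-1$ iterations. The later iterations are local. We divide them into two stages, each of which also ends if a success occurs.

The first stage lasts until $\lambda<\lambda_*$, or until $q$ exchanges satisfying (8) have been made. By Lemma 3.4(ii), its length $N_1$ satisfies $\mathbb EN_1\le q/p$.

Every exchange in Step 3 of Algorithm 2.1 meets the hypothesis of Lemma 3.5, by (3). Apply the second inequality of (10) at exchanges satisfying (8), and the first inequality at the other exchanges. After $N$ iterations that contain $r\le q$ exchanges of the former kind,
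$$U_r(Y)\ge(4q)^{-N}(8q^2\Gamma)^{-r}U_0 .$$
Use this bound if the stage ends with $r=q$, and use (9) if it ends with $\lambda<\lambda_*$. In both cases the set at the end of the stage satisfies
$$\Phi(Y)\le\Phi_1:=N_1\log(4q)+q\log(8q^2\Gamma)+q\log(\sqrt q\,\lambda_*).$$
Since $\lambda_*=16\kappa^2c_\beta(V/\sigma+6q\Lambda)$, we have $\mathbb E\Phi_1\le Cq\log(q+V/\sigma)$.

The second stage lasts until a success. Each of its exchanges lowers $\Phi\ge0$ by more than $\log\Lambda$, so it contains at most $\Phi_1/\log\Lambda$ exchanges. By Lemma 3.4(i), each iteration is a success or an exchange with probability at least $p$. The expected length of this stage is therefore at most $(1+\mathbb E\Phi_1/\log\Lambda)/p$. ∎

For the main theorem, put $E_0=f(x_0)-f_{\rm low}$ and $h_k=\lceil\log(\Delta_k/\Delta_c)/\log(1/\beta_2)\rceil$.

**Theorem 3.7.** Suppose that A1–A3 hold. Run Algorithm 2.2 with $\tau=q\Lambda\sigma$ from any poised set. Then the iterates are eventually equal to a point $x_\infty$, and almost surely
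$$\chi(x_\infty)\le6q\Lambda\sigma .$$
The expected number of iterations $k$ with $\chi(x_k)>6q\Lambda\sigma$ is at most
$$h_0+C\Big(q+\frac{E_0}{\sigma}\Big)\log\Big(q+\frac{L_0\Delta_c^2}{\sigma}\Big).\tag{12}$$

*Proof.* A success lowers $f$ by at least $\tau-2\sigma\ge\frac23\tau$. There are therefore at most $3E_0/(2\tau)$ successes, and the iterates are eventually constant.

A success raises $h_k$ by at most $\lceil\log\beta_1/\log(1/\beta_2)\rceil$. An unsuccessful iteration with $\Delta_k>\Delta_c$ lowers it by one. Hence at most $h_0+CE_0/\tau$ iterations have $\Delta_k>\Delta_c$.

There are at most $1+3E_0/(2\tau)$ different centers. Apply Lemma 3.6 at the first iteration with radius $\Delta_c$ at each center where $\chi>6\tau$. Summing gives (12). In particular, almost surely only finitely many iterations have $\chi(x_k)>6\tau$. ∎

**Corollary 3.8.** Suppose that A1 and A2 hold, that $\nabla f$ is Lipschitz with constant $L>0$, and that $\tau=q\Lambda\sigma$.

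(i) If $\Delta_c^2=\sigma/(4\kappa^2\beta^2L\sqrt q)$, then almost surely
$$\|\nabla f(x_\infty)\|\le\varepsilon:=Cq^{5/4}\sqrt{L\sigma}.$$
The expected number of iterations with $\|\nabla f(x_k)\|>\varepsilon$ is at most
$$h_0+C\big(q+q^{5/2}LE_0\varepsilon^{-2}\big)\log q.$$

(ii) Suppose also that $\nabla^2f$ is Lipschitz with constant $M>0$, and take instead $\Delta_c^3=3\sigma/(4\kappa^2\beta^3M\sqrt q)$. Then almost surely
$$\|\nabla f(x_\infty)\|\le C\big(\sqrt{qL\sigma}+q^{7/6}(M\sigma^2)^{1/3}\big),\qquad \nabla^2f(x_\infty)\succeq-Cq^{4/3}(M^2\sigma)^{1/3}I.$$
The expected number of iterations at which one of these bounds fails is at most (12), with $L_0=L$.

*Proof.* In (i), A3 holds with the linear Taylor polynomial and $L_0=0$. A step along the negative gradient shows that $\chi(x)\ge\Delta_c\|\nabla f(x)\|-\frac12L\Delta_c^2$.

In (ii), A3 holds with the quadratic Taylor polynomial and $L_0=L$. The Cauchy step gives
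$$\chi(x)\ge\tfrac12\|\nabla f(x)\|\min\{\Delta_c,\|\nabla f(x)\|/L\}.$$
Adding the expansions at $x\pm\Delta_cu$, for a unit vector $u$, gives
$$\Delta_c^2\,u^T\nabla^2f(x)u\ge-2\chi(x)-\tfrac13M\Delta_c^3 .$$
In both cases, insert $\chi\le6q\Lambda\sigma$ and apply Theorem 3.7. ∎

**Corollary 3.9.** Suppose that exact values of $f$ are available, and form the measurements by adding independent uniform errors to them.

(i) Corollary 3.8 holds with one evaluation of $f$ per iteration, after the $q$ initial evaluations.

(ii) Run successive stages $i=1,2,\dots$ of $4^i$ iterations each. In stage $i$ use $\sigma=2^{-i}$, the corresponding parameters of Corollary 3.8, and the starting radius $\Delta_c$. Under the hypotheses of its part (i), almost surely $\nabla f(x_k)\to0$ along a subsequence. Under those of its part (ii), the negative part of $\nabla^2f(x_k)$ also tends to zero along such a subsequence.

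*Proof.* Resampling only draws new errors for stored values, which proves (i).

For (ii), the values $f(x_k)$ never increase, so (12) is $O(i2^i)$ in stage $i$. By Markov's inequality, the probability that $\chi>6\tau$ throughout this stage is $O(i2^{-i})$. The Borel–Cantelli lemma and the estimates in Corollary 3.8 complete the proof. ∎

## 4. Two Variants

In this section A1 and A2 hold, and $\nabla f$ is Lipschitz with constant $L>0$. We take $T$ to be the linear Taylor polynomial at the center. Thus $V=0$ and $G=\Delta_c\|\nabla f(x_k)\|$.

### 4.1. Exchange by age

The first variant ignores the size of the Lagrange polynomials, in the spirit of [8]. At an unsuccessful iteration with $\Delta_k=\Delta_c$, the trial point replaces the oldest point other than $x_k$. By Lemma 3.2, the new set is almost surely poised.

**Theorem 4.1.** Use the parameters of Corollary 3.8(i). There is a constant $C_n$, depending only on $n,\kappa$ and $\beta,\beta_1,\beta_2,\Lambda$, such that this variant almost surely satisfies
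$$\|\nabla f(x_\infty)\|\le C_n\sqrt{L\sigma}.$$
The expected number of iterations with a larger gradient is at most $h_0+C_n(1+E_0/\sigma)$.

*Proof.* Consider a center with $G>\max\{6\tau,\,8q\sigma(1+\Gamma)^q\}$. After $q-1$ unsuccessful iterations at radius $\Delta_c$, all iterations are local. If (7) holds at one of them, then $-d(x^+)\ge\frac14G+a\lambda/c_\beta$. By (5), the quadratic $Q=d/d(x^+)$ satisfies
$$Q(x^+)=1,\qquad |Q|\le\Gamma\ \text{ on }B,\qquad |Q|\le8\sigma/G\ \text{ on }Y.$$

Suppose that this happens at $q$ consecutive unsuccessful iterations, with trial points $z_1,\dots,z_q$ and quadratics $Q_1,\dots,Q_q$. Add $z_0=0$ and $Q_0=1$. The set at the $i$-th of these iterations contains $z_0,\dots,z_{i-1}$. Hence the matrix $(Q_i(z_j))_{i,j=0}^q$ has unit diagonal, entries bounded by $\Gamma$ above it, and entries bounded by $8\sigma/G$ below it.

The inverse of its upper triangular part has $\infty$-norm at most $(1+\Gamma)^q$. Its strictly lower part has $\infty$-norm at most $8q\sigma/G$. The matrix is therefore nonsingular, which is impossible because $q+1$ quadratics are linearly dependent.

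By Lemma 3.3, each block of $q$ local iterations consequently contains a success with probability at least $p^q$. The expected number of iterations at this center with radius $\Delta_c$ is at most $q+qp^{-q}$. The counting in Theorem 3.7 completes the proof. ∎

This argument gives a constant exponential in $q\log q$. In our analysis, the self-correcting exchange is what makes the constants polynomial.

### 4.2. Very weak noise

The bound (12) grows as $\sigma\to0$, even if only a fixed accuracy $\varepsilon$ is wanted. An exact-step method can avoid this by using a short step to magnify the errors. Unlike Algorithm 2.2, the following variant maximizes Lagrange polynomials, and it deliberately makes an exact step act as a geometry step.

Take $\beta=1$ and
$$\Delta_0=\Delta_c=\frac{\varepsilon}{9q\Lambda L},\qquad R=\tfrac12L\Delta_c^2,\qquad\tau=q\Lambda R .$$
At an unsuccessful local iteration, replace Steps 3 and 4 of Algorithm 2.1 by the next procedure, stated in the normalized coordinates.

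**Algorithm 4.1. Exchange through a short step.**

**Step 1.** Compute $\hat\lambda=\max_{j\ge1}\max_B|\ell_j|$ and a maximizing index $j$. If $\hat\lambda\le2\Lambda$, stop the method and return $x_k$. Otherwise let $P=\pm\ell_j/\hat\lambda$, with the sign chosen so that $\min_BP=-1$.

**Step 2.** Put $A=\max_B|m-F(0)|+5q\lambda R$. Solve (4) with a radius $\delta\le\min\{1,a/(12A)\}$ that is a power of $\frac12$. Let its solution $s$ replace $y^j$.

**Step 3.** Measure the set and solve (4) with radius $1$. Repeat this until the solution $z$ satisfies $|P(z)|\ge\frac12$. Then let $z$ replace $s$.

**Theorem 4.2.** If $0<\sigma\le R$, this variant almost surely stops at a point with $\|\nabla f\|\le\varepsilon$. Its expected number of measurements is at most
$$Cq^2\log q\,\big(1+qLE_0\varepsilon^{-2}\big),$$
independently of $\sigma$.

*Proof.* Suppose that the method stops. By (3), $|d|\le2R\|\ell\|_1\le8\tau$ on $B$. Exactness of the step gives $T(x^+)-T(0)\le-G+16\tau$. Since the iteration was unsuccessful, $T(x^+)-T(0)\ge-\tau-3R\ge-2\tau$. Thus $G\le18\tau=\varepsilon\Delta_c$, as required.

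Now consider one exchange. Lemma 3.2, applied to countably many radii, gives $P(s)\ne0$ almost surely. Each model in Step 3 has the form $\bar m+tP$, where
$$\bar m=T+\sum_{i\ne j}(r_i+\xi_i)\ell_i,\qquad t=\frac{F(s)-\bar m(s)}{P(s)} .$$
Here the $\ell_i$ belong to the set before the exchange, and the $\xi_i$ are the new errors.

The model used in Step 2 gives $G\le\max_B|m-F(0)|+R+2q\lambda R$. Therefore $G+R\le A$, and $|\bar m-f(0)|\le A$ on $B$.

A quadratic bounded by $1$ on $B$ has linear part bounded by $1$ and second-degree part bounded by $2$ there. Hence $|P(s)|\le3\delta$ and $|\bar m(s)-\bar m(0)|\le3A\delta$. We also have $|f(s)-f(0)|\le A\delta$. If $\xi_s$ is the error at $s$, it follows that
$$|F(s)-\bar m(s)-(\xi_s-\xi_0)|\le4A\delta\le a .$$
By Lemma 3.1, with probability at least $p$ the difference $\xi_s-\xi_0$ has the sign of $P(s)$ and modulus at least $2a$. In that case $t\ge a/(3\delta)\ge4A$. Comparing $z$ with a minimizer of $P$ gives $tP(z)\le-t+2A$, so $P(z)\le-\frac12$. Step 3 thus uses at most $q/p$ measurements on average.

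The completed exchange replaces $y^j$ by $z$, with $\omega=|\ell_j(z)|\ge\hat\lambda/2>\Lambda$. By (2) and (3), we have $\lambda\le q\hat\lambda\le2q\omega$ and $1+\|\ell(z)\|_1\le4q\omega$. Lemma 3.5 then shows that $\Phi\le q\log(16q^3)$ after $q$ exchanges. Each further exchange lowers $\Phi$ by more than $\log\Lambda$. There are therefore at most $Cq\log q$ iterations with radius $\Delta_c$ at each center.

Finally, there are at most $3E_0/(2\tau)=243\,q\Lambda LE_0\varepsilon^{-2}$ successes. The remaining iterations are counted as in Theorem 3.7. ∎

Apply this to the example of Proposition 2.4 with $\varepsilon<\theta$. The expected work is bounded uniformly over all sufficiently small $\sigma>0$, for fixed $\kappa$. At $\sigma=0$, no exact-step method reaches that accuracy.

## 5. Conclusions

With resampled random errors and a switch radius adapted to them, the self-correcting exchange gives global convergence of quadratic interpolation to the noise-dependent accuracy of Theorem 3.7. It needs no wedge, no criticality step and no bound on the model Hessians.

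The dependence on $n$ is polynomial, but it is worse than that of methods with geometry steps, such as the $O(n^2\varepsilon^{-2})$ bound in [4]. We report no numerical experiments and make no claim of practical superiority. All the positive results use resampling, real or simulated. They do not decide whether the original method of [8], with one measurement per point, converges under noise or for generic objectives. An answer would be an analogue, for interpolation methods, of the smoothed analysis of greedy bandit algorithms in [9].
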